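# A converse for the local max norm: which factorized matrix regularizers are tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Two norms on vectors define a regularizer on matrices, whose unit ball is the convex hull of the rank-one matrices with unit-norm factors. The trace norm has this form, and the max norm and the local max norms are semidefinite approximations of others. We show that, for symmetric vector norms, local max norms and group norms account for essentially all tractable cases.

Suppose that the vector norms depend only on the empirical distribution of the entries and dominate some $L_p$ norm with $p>1$. Under the Exponential Time Hypothesis (ETH), the regularizer is then tractable up to a constant factor if and only if it is within a constant factor of an infimal convolution of local max norms. Under Gap-ETH, we obtain a similar classification of arbitrary symmetric norms up to factors $n^{o(1)}$. The proofs also raise the known ETH-hardness of the $2\to4$ operator norm from about $2^{\sqrt{\log n}}$ to $n^{1/(\log\log n)^{O(1)}}$, and give the same bound for every $2\to q$ norm with $2<q<\infty$.

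## 1 Introduction

A low-rank model usually comes with beliefs about its factors: they may be bounded, or sparse, or have only a few large entries. A standard recipe turns such beliefs into a convex penalty [1, 2, 3]. One chooses a norm for each factor and takes the convex hull of the resulting rank-one matrices. The recipe does not say whether the penalty can be optimized.

The local max norms of Foygel, Srebro and Salakhutdinov [4] provide a large family for which it can, up to a constant. Here we ask whether any other family remains to be found. For symmetric norms we prove that the answer is essentially no, and we give explicit tests for deciding whether a proposed regularizer is tractable. The lower bounds are conditional on ETH or Gap-ETH. Complete proofs are in the Supplementary Materials.

**Notation.** A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes. We write $u^\downarrow$ for the nonincreasing rearrangement of $|u|$, and $\|u\|_{(k)}$ for the root mean square of $u_1^\downarrow,\dots,u_k^\downarrow$. The vector $\mathbf 1_j$ has $j$ ones followed by zeros, and $E(j)=\|\mathbf 1_j\|_E$. The dual norm of $E$ is $E^*$. We set $\|u\|_{L_q}=(\frac1n\sum_i|u_i|^q)^{1/q}$, and $\gamma_q$ is the $L_q$ norm of a standard Gaussian variable. Finally, $\Lambda=1+\log_2n$.

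### 1.1 The local max norm

For convex subsets $\mathcal R,\mathcal C$ of the simplex $\Delta_{[n]}$, define
$$\|X\|_{(\mathcal R,\mathcal C)}=\sup_{r\in\mathcal R,\,c\in\mathcal C}\big\|\mathrm{diag}(r)^{1/2}X\,\mathrm{diag}(c)^{1/2}\big\|_{\rm tr},\qquad \|u\|_{\mathcal R}^2=\sup_{r\in\mathcal R}\sum_ir_iu_i^2 .$$
We use two results from [4]. First, when $\mathcal R$ and $\mathcal C$ are described by linear constraints, this norm is the value of a semidefinite program (SDP). Second, with $K_G\le1.79$ denoting Grothendieck's constant,
$$\{X:\|X\|_{(\mathcal R,\mathcal C)}\le1\}\subseteq K_G\cdot\mathrm{Conv}\{uv^\top:\|u\|_{\mathcal R}\le1,\ \|v\|_{\mathcal C}\le1\}.\tag{1}$$
Related inequalities go back to Krivine [5] and Nesterov [6].

### 1.2 Existing lower bounds

The duals of our regularizers are operator norms. For $\ell_p\to\ell_q$ norms with $1<p,q<\infty$ on the same side of $2$, hardness within $2^{(\log n)^{1-\epsilon}}$ is known [7, 8]. For the $2\to4$ norm, Barak et al. [9], building on [10], prove ETH-hardness within about $2^{\sqrt{\log n}}$. This is the strongest earlier bound we know of against general algorithms. Hopkins and Tiegel [11] give polynomial-factor algorithms and lower bounds for sum-of-squares relaxations. For particular sparse norms, hardness also follows from the planted clique conjecture; see [12].

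The closest work is by Bhattiprolu, Lee and Naor [13], who maximize a quadratic form over the unit ball of a symmetric norm. They obtain a constant factor when the type-2 constant is bounded. Assuming hardness of small-set expansion, they rule this out when the type-2 constant grows fast enough. We obtain an exact criterion for the bilinear problem, and it is not type 2.

## 2 Factorized norms

Let $E$ and $F$ be symmetric norms on $\mathbb R^n$, given for every $n$ and computable in polynomial time. The *factorized norm* and its dual are
$$\|X\|_{E,F}=\inf\Big\{\sum_l\|u_l\|_E\|v_l\|_F:X=\sum_lu_lv_l^\top\Big\},\qquad\|Y\|^*_{E,F}=\sup_{\|u\|_E,\|v\|_F\le1}u^\top Yv .$$
We call the norm *tractable within $\rho$* if a randomized polynomial-time algorithm estimates $\|Y\|^*_{E,F}$ within a factor $\rho$. This asks only for the approximate optimum of a linear loss over the unit ball. By the ellipsoid method [14], it holds whenever some efficiently computable norm is within a factor $\rho$ of $\|\cdot\|_{E,F}$, up to numerical precision.

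### 2.1 Stability under spreading

Write $v\preceq u$ if $\|v\|_{(k)}\le\|u\|_{(k)}$ for every $k$. Informally, $v$ is obtained by spreading out the energy of $u$, and possibly discarding some. We call $E$ *$K$-stable* if
$$v\preceq u\quad\Longrightarrow\quad\|v\|_E\le K\|u\|_E .$$
The same condition describes interpolation between $L_2$ and $L_\infty$ [15].

A coarser test uses only flat vectors. Let
$$\alpha_E(j)=\frac{jE(1)}{E(j)},\qquad\beta_E(j)=\max_{k\ge j}\frac{E(k)/\sqrt k}{E(j)/\sqrt j},\qquad\kappa_n=\max_{j,l}\min\{\alpha_E(j),\ \alpha_F(l),\ \beta_E(j)\beta_F(l)\}.$$
At support size $j$, the quantity $\alpha_E$ measures the distance from $\ell_1$, and $\beta_E$ measures the failure of stability.

### 2.2 Examples

- For $E=\ell_p$ and $F=\ell_{p'}$, we have $\kappa_n=1$ if $\min(p,p')$ equals $1$ or is at least $2$. Otherwise $\kappa_n=n^{\Omega(1)}$.
- In sparse principal component analysis, $F=\ell_2$ and the unit ball of $E$ is the convex hull of the $k$-sparse Euclidean unit vectors. Here $\kappa_n=\min\{\sqrt k,\sqrt{n/k}\}$.
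- The Lorentz norm $L_{p,1}$ is $\sum_iu_i^\downarrow\big[(i/n)^{1/p}-((i-1)/n)^{1/p}\big]$. It is $O(1)$-stable for $p>2$. It is not for $p=2$, as is seen from $u=\mathbf 1_1$ and $v_i=(i\Lambda)^{-1/2}$.

## 3 Optimization with mixtures of local max norms

The infimal convolution of norms $N_1,\dots,N_s$ is $\min\{\sum_iN_i(X_i):\sum_iX_i=X\}$, and its dual is $\max_iN_i^*$. A *local max mixture* is an infimal convolution of multiples of local max norms, where the multipliers and linear descriptions of the sets $\mathcal R,\mathcal C$ can be listed in polynomial time. Such a mixture is computed by an SDP.

**Theorem 1.** *(a) If $E$ and $F$ are $K$-stable, then $\|\cdot\|_{E,F}$ is within a factor $72K_GK^2$ of a local max mixture.*

*(b) For any symmetric $E$ and $F$, the norm $\|\cdot\|_{E,F}$ is within a factor $2K_G\Lambda^4\kappa_n$ of the infimal convolution of a local max mixture with the group norms $E(1)\sum_i\|X_{i\bullet}\|_F$ and $F(1)\sum_j\|X_{\bullet j}\|_E$.*

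*Proof sketch.* Each set $\{v:v\preceq u\}$ is, up to a constant, a ball of some norm $\|\cdot\|_{\mathcal R}$. As in [16], polynomially many profiles $u$ suffice to describe a symmetric norm. We apply (1) to each pair of profiles. ∎

## 4 A hardness bound and two converses

A *gap formula* is a 3-CNF formula on $N$ variables, each occurring in at most $B_0$ clauses. It is promised to be either satisfiable or *far*, meaning that every assignment violates at least $\epsilon_0N$ clauses.

We use the randomized forms of two hypotheses. Gap-ETH [17, 18] states that, for some constants $B_0$ and $\epsilon_0>0$, deciding gap formulas takes time $2^{\Omega(N)}$. ETH states the same for ordinary 3-SAT. By sparsification [19] and Dinur's PCP theorem [20], ETH implies that gap formulas need time $2^{N/\log^{C_0}N}$, for some constants $B_0,\epsilon_0,C_0$.

### 4.1 The $2\to q$ norm

**Theorem 2.** *Fix $2<q<\infty$. Under Gap-ETH, no polynomial-time algorithm approximates the $\ell_2\to\ell_q$ norm of an $n\times n$ matrix within $n^{o(1)}$. Under ETH, there is a constant $C$ such that none achieves the factor $n^{1/(\log\log n)^C}$.*

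*Proof sketch.* We encode a formula as a space of tensors of large order, in which satisfying assignments give product tensors. Contracting a tensor with independent Gaussian vectors gives a random variable whose $L_q$ norm is largest for product tensors. For a far formula we contract one index at a time, and a constant fraction of the steps each lose a fixed factor. ∎

The link between product tensors and $L_4$ norms comes from [9, 10], and measuring indices one at a time is in the spirit of [21]. The balance between instance size and gap is modeled on Manurangsi's reduction for densest $k$-subgraph [22].

### 4.2 Constant factors

Call $E$ *scale-free* if repeating every coordinate the same number of times leaves the norm unchanged. Examples are the $L_p$, Lorentz and Orlicz norms of the empirical distribution.

**Theorem 3.** *Assume ETH. Let $E$ and $F$ be scale-free, with $\|u\|_E,\|u\|_F\ge c\|u\|_{L_p}$ for some $p>1$ and $c>0$. The following are equivalent:*

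1. *$\|\cdot\|_{E,F}$ is tractable within a constant.*
2. *$E$ and $F$ are $K$-stable for a constant $K$.*
3. *$\|\cdot\|_{E,F}$ is within a constant factor of a local max mixture.*

*Proof sketch.* We show that it is hard to tell whether a space of random variables contains one with a prescribed distribution, or contains only variables with light tails. The second case uses the mechanism of the fourth moment theorem [23]. An unstable norm would distinguish the two cases. ∎

For example, $E=F=L_{3,1}$ is tractable within a constant and $E=F=L_{2,1}$ is not. Both norms have unbounded, polylogarithmic type-2 constants.

### 4.3 Subpolynomial factors

The next result allows the norms to vary arbitrarily with $n$, as sparsity penalties do.

**Theorem 4.** *Assume Gap-ETH. If $\kappa_n\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$, then $\|\cdot\|_{E,F}$ is not tractable within $n^{o(1)}$.*

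*Proof sketch.* A large $\kappa_n$ yields a Euclidean subspace of polynomial dimension in one dual norm. In the other, it yields a support size near which the norm is controlled by $\ell_q$ for some $2<q<\infty$. We place the instances of Theorem 2 at that support size. ∎

Thus, whenever $\log\kappa_n/\log n$ converges, the norm is tractable within $n^{o(1)}$ exactly when the limit is zero. In that case the penalty of Theorem 1(b) achieves this factor. In particular, sparse principal component analysis with $n^\epsilon\le k\le n^{1-\epsilon}$ has no subpolynomial approximation.

The weights used in [4] depend on the sampling marginals, so it is natural to require symmetry only within classes of rows, or columns, with comparable marginals. For sign-invariant norms with $n^{o(1)}$ classes, the dual norm is within $n^{o(1)}$ of its largest value on a block. The proofs of Theorems 1(b) and 4 need only that both dimensions are at most $n$, so they apply block by block.

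## 5 Summary

For symmetric factor norms, and at the two levels of precision studied here, a regularizer is tractable only if it can be assembled from local max norms and group norms. Our lower bounds concern worst-case matrices, and do not exclude good estimators under distributional assumptions. We do not determine the best polynomial factor in the hard cases. Theorem 3 also leaves out norms that dominate no $L_p$ with $p>1$.

# Supplementary Materials

Real numbers in the reductions are computed to polynomially many bits. Every comparison has enough slack for this.

## A Proof of Theorem 1

A symmetric norm is monotone in the absolute values of the entries, and $\|\mathbf 1_i\|_{E^*}=i/E(i)$. Cutting $u^\downarrow$ into the dyadic blocks $\{2^h,\dots,2^{h+1}-1\}$ gives
$$\max_iE(i)u_i^\downarrow\le\|u\|_E\le\Lambda\max_iE(i)u_i^\downarrow.\tag{2}$$
Separating odd and even positions gives
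$$v_i^\downarrow\le u^\downarrow_{\lceil i/2\rceil}\ \text{ for all }i\quad\Longrightarrow\quad\|v\|_E\le2\|u\|_E.\tag{3}$$

**Lemma 1.** *For nonzero $u,v$ there is a multiple $N_{u,v}$ of a local max norm with the following properties. If $u'\preceq u$ and $v'\preceq v$, then $N_{u,v}(u'v'^\top)\le2$. The unit ball of $N_{u,v}$ lies in $K_G\cdot\mathrm{Conv}\{u'v'^\top:u'\preceq u,\ v'\preceq v\}$.*

*Proof.* Put $\theta_k=\|u\|_{(n)}^2/\|u\|_{(k)}^2\in(0,1]$ and
$$\mathcal R_u=\mathrm{Conv}\bigcup_{k=1}^n\big\{\theta_kr+(1-\theta_k)\mathbf 1_n/n\ :\ r\in\Delta_{[n]},\ r_i\le1/k\ \ \forall i\big\}.$$
This set has a linear description of polynomial size, using auxiliary variables. We have
$$\|u'\|_{\mathcal R_u}^2=\max_k\big[\theta_k\|u'\|_{(k)}^2+(1-\theta_k)\|u'\|_{(n)}^2\big].$$
If $u'\preceq u$, this is at most $2\|u\|_{(n)}^2$. Conversely, if it is at most $\|u\|_{(n)}^2$, then $u'\preceq u$.

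Take $N_{u,v}=\|\cdot\|_{(\mathcal R_u,\mathcal R_v)}/(\|u\|_{(n)}\|v\|_{(n)})$. The first property holds because $\|u'v'^\top\|_{(\mathcal R,\mathcal C)}=\|u'\|_{\mathcal R}\|v'\|_{\mathcal C}$. The second follows from (1). ∎

**Part (a).** Call $u$ a profile if it is nonincreasing, is constant on dyadic blocks, and has entries that are powers of two in $[1/n,1]$. There are at most $4^\Lambda=4n^2$ profiles. Let $\Omega$ be the infimal convolution of the norms $\|u\|_E\|v\|_FN_{u,v}$ over pairs of profiles. Lemma 1 and stability give $\|X\|_{E,F}\le K_GK^2\,\Omega(X)$.

For the other direction, let $\|u'\|_\infty=1$. On block $h$, round $\max\{u'^\downarrow_{2^h},1/n\}$ up to a power of two. This gives a profile $u\succeq u'$. By (3) and the bound $\|\mathbf 1_n/n\|_E\le E(1)\le\|u'\|_E$, we have $\|u\|_E\le6\|u'\|_E$. Doing the same for $v'$ gives $\Omega(u'v'^\top)\le72\|u'\|_E\|v'\|_F$. Hence $\Omega\le72\|\cdot\|_{E,F}$.

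**Part (b).** Let $\Omega$ be the infimal convolution of the two group norms and the norms $\beta_E(j)\beta_F(l)E(j)F(l)N_{\mathbf 1_j,\mathbf 1_l}$. If $u'\preceq\mathbf 1_j$, then $u'^\downarrow_k\le\min\{1,\sqrt{j/k}\}$, so (2) gives $\|u'\|_E\le\Lambda\beta_E(j)E(j)$. Both group norms dominate $\|\cdot\|_{E,F}$. Therefore $\|X\|_{E,F}\le K_G\Lambda^2\Omega(X)$.

If $u,v\in\{-1,0,1\}^n$ have support sizes $j$ and $l$, then
$$\Omega(uv^\top)\le\min\{\alpha_E(j),\alpha_F(l),2\beta_E(j)\beta_F(l)\}\,E(j)F(l)\le2\kappa_n\|u\|_E\|v\|_F.$$
For general $u$, block $h$ of $u^\downarrow$ is $u^\downarrow_{2^h}$ times a convex combination of sign vectors on that block. Hence $u$ is a sum of multiples of vectors in $\{-1,0,1\}^n$ whose $E$-norms total at most $\Lambda\|u\|_E$. The same holds for $v$, so $\Omega\le2\Lambda^2\kappa_n\|\cdot\|_{E,F}$. ∎

## B Proof of Theorem 2

**The tensor space.** Take a gap formula with variables in $\{\pm1\}$, and an integer $2\le b\le N$. Split the variables into $\lceil N/b\rceil$ groups of size $b$, adding dummy variables if needed. Give each group three *sites*, for a total of $t=3\lceil N/b\rceil$. Each site carries a space of dimension $D=b+1$, with basis $\mathbf e_0$ and one vector $\mathbf e_v$ for each variable $v$ of the group.

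A *constraint* is a tensor on two or three sites. A tensor $x$ obeys it if their contraction vanishes. We impose the following constraints.

- For each pair of sites of one group, all tensors $\mathbf e_v\otimes\mathbf e_{v'}-\mathbf e_{v'}\otimes\mathbf e_v$ and $\mathbf e_v\otimes\mathbf e_v-\mathbf e_0\otimes\mathbf e_0$, where $v,v'$ range over all $D$ indices.
- For each clause "$z_{v_1}=s_1$ or $z_{v_2}=s_2$ or $z_{v_3}=s_3$", the tensor $\bigotimes_{i=1}^3(\mathbf e_{v_i}-s_i\mathbf e_0)$. Its $i$th factor sits on the $i$th site of the group containing $v_i$.

For a set $U$ of sites, let $W_U$ be the space of tensors on $U$ that obey every constraint contained in $U$. Write $W$ when $U$ is the set of all sites. A satisfying assignment $z$ gives a unit product tensor in $W$, with $D^{-1/2}(\mathbf e_0+\sum_vz_v\mathbf e_v)$ at each site.

The next two lemmas hold over both $\mathbb R$ and $\mathbb C$. For a unit tensor $x$ and a site $l$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of $x$, viewed as a matrix with rows indexed by site $l$. They sum to one. Put $\zeta=1/(140D^2)$ and $\nu=\epsilon_0N/(B_0b)$.

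**Lemma 2.** *Suppose the formula is far and $U$ omits fewer than $\nu$ sites. Then every unit $x\in W_U$ has a site with $\lambda_1\le1-\zeta^2$.*

*Proof.* Suppose not, and let $\phi^l$ be the top singular vector at site $l$. Consider a constraint $c$ on a set of sites $S$, and put $\phi^S=\bigotimes_{l\in S}\phi^l$. Projecting each site of $S$ onto $\phi^l$ gives $x=\phi^S\otimes x'+x''$, with $\|x''\|\le\sqrt3\zeta$ and $\|x'\|\ge\frac12$. Contracting with $c$, and using $\|c\|\le\sqrt8$, we get
$$|\langle c,\phi^S\rangle|\le10\zeta.\tag{4}$$

Consider a group with all three sites in $U$. Let $\phi$ be the vector at its first site, with its phase chosen so that $\phi_0\ge0$. Let $\phi'$ be the vector at another of its sites. By (4),
$$2(1-|\langle\phi,\phi'\rangle|^2)=\|\phi\otimes\phi'-\phi'\otimes\phi\|^2\le(10D\zeta)^2.$$
So we can choose the phase of $\phi'$ to have $\|\phi-\phi'\|\le10D\zeta$.

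The second kind of pair constraint now gives $|\phi_v^2-\phi_0^2|\le30D\zeta$. Since $\sum_v|\phi_v|^2=1$, it follows that $|\phi_0^2-1/D|\le30D\zeta$, and then $|\phi_v^2-1/D|\le60D\zeta$. Hence $\phi_v$ is within $60D^{3/2}\zeta$ of $z_v/\sqrt D$ for a sign $z_v$, with $z_0=1$. At all three sites, coordinate $v$ is therefore within $70D^{3/2}\zeta=1/(2\sqrt D)$ of $z_v/\sqrt D$.

Suppose these signs violate a clause whose variables all lie in such groups. Then each of the three factors in (4) has modulus at least $D^{-1/2}$. This is impossible, as $D^{-3/2}>10\zeta$. The remaining groups meet fewer than $\nu bB_0=\epsilon_0N$ clauses, so the formula is not far. ∎

Let $f_x$ be the contraction of $x$ with independent standard Gaussian vectors, one at each site. Over $\mathbb C$, both $f_x$ and $\gamma_q$ are defined using complex Gaussians.

**Lemma 3.** *For $q\ge2$ and unit $x\in W$, we have $\|f_x\|_{L_q}\le\gamma_q^t$, with equality for product tensors. If the formula is far and $q>2$, then*
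$$\|f_x\|_{L_q}\le\gamma_q^t\exp(-c_qt/b^4),$$
*where $c_q>0$ is continuous in $q$ and does not depend on $N$ or $b$.*

*Proof.* Equality for product tensors follows from independence. Let $R_j$ be the supremum of $\mathbb E|f_x|^q$ over $|U|=j$ and $x\in W_U$ with $\|x\|\le1$, so that $R_0=1$.

Take a unit $x\in W_U$ with $|U|=j$, and contract any one site $l$ with its Gaussian vector. The result lies in $W_{U\setminus\{l\}}$, and its squared norm is distributed as $\sum_v\lambda_v|g_v|^2$. Conditioning on this contraction gives
$$\mathbb E|f_x|^q\le R_{j-1}\,\Phi(\lambda),\qquad\Phi(\lambda)=\mathbb E\Big(\sum_v\lambda_v|g_v|^2\Big)^{q/2}.$$
The function $\Phi$ is symmetric and convex, so $\Phi(\lambda)\le\gamma_q^q$. This proves the first bound.

If $\lambda_1\le1-\zeta^2$, then $\lambda$ is majorized by $(1-\zeta^2,\zeta^2,0,\dots)$. Hence
$$\Phi(\lambda)\le(1-2\zeta^2)\gamma_q^q+2\zeta^2\Phi(\tfrac12,\tfrac12,0,\dots)=\gamma_q^q(1-c'_q\zeta^2).$$
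For $q>2$, strict convexity gives $c'_q>0$. By Lemma 2, such a site is available whenever $j>t-\nu$. Thus $R_t\le\gamma_q^{qt}(1-c'_q\zeta^2)^\nu$. Finally, $\nu\ge\epsilon_0t/(6B_0)$ and $\zeta^2=\Omega(b^{-4})$. ∎

The next lemma passes from random variables to matrices.

**Lemma 4.** *Fix $Q\ge2$ and $0<\delta<1$. Let $a$ be a random vector in $\mathbb R^m$ with $\|\langle a,x\rangle\|_{L_{Q+1}}\le K$ for all unit $x$, where $K\ge1$. Let $A$ have $M\ge(2mK)^{C(Q,\delta)}$ independent rows distributed as $a$. With probability at least $1-\delta$,*
$$\big|\,\|Ax\|_{L_q}^q-\mathbb E|\langle a,x\rangle|^q\,\big|\le\tfrac12\qquad\text{for all unit }x\text{ and all }q\in[1,Q].$$

*Proof.* We have $\mathbb E\|a\|_2^{Q+1}\le(\sqrt mK)^{Q+1}$. Set $T=16(\sqrt mK)^{Q+1}/\delta$. Capping $|\langle a,x\rangle|$ at $T$ changes its $q$th power by at most $\|a\|_2^{Q+1}/T$. This quantity has mean at most $\delta/16$, so its sample mean is at most $1/8$ with probability $1-\delta/2$.

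The capped moment equals $\int_0^Tq\tau^{q-1}\Pr(|\langle a,x\rangle|>\tau)\,d\tau$. These events form a class of VC dimension $O(m)$. With probability $1-\delta/2$, all their sample frequencies are therefore accurate to $O_\delta(\sqrt{m/M})$. The resulting error is $O_\delta(T^Q\sqrt{m/M})\le1/4$. ∎

Apply Lemma 4 over $\mathbb R$, taking $a$ to be the coordinates of the projection of $g_1\otimes\dots\otimes g_t$ in an orthonormal basis of $W$. Here $m\le D^t$ and $K=\gamma_{Q+1}^t$. For $q\ge2$, the moments are at least $1$. If $W=\{0\}$, the formula is unsatisfiable and we take $A=0$. Together with Lemma 3, this gives the following.

**Proposition 1.** *For each $Q\ge3$ there is a constant $C\ge2$ with the following property. In time polynomial in $b^t$ we can sample a matrix $A$, with at most $b^{Ct}$ rows and columns, such that with probability at least $0.9$, simultaneously for all $q\in[2+1/Q,Q]$:*

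- *Every unit $x$ has $\|Ax\|_{L_q}\le2\gamma_q^te^{-\Delta}$. Here $\Delta=0$ if the formula is satisfiable, and $\Delta=t/(Cb^4)$ if it is far.*
- *If the formula is satisfiable, some unit $x$ has $\|Ax\|_{L_q}\ge\gamma_q^t/2$.*

To prove Theorem 2, pad $A$ with zeros to size $n=\lceil b^{Ct}\rceil=2^{O(N\log b/b)}$. The two cases differ by a factor $\frac14n^{\Omega(1/(b^4\log b))}$.

Under Gap-ETH, take $b$ to be a constant so large that the supposed algorithm runs faster than the hypothesis allows. The gap is then $n^{\Omega(1)}$. Under ETH, take $b=\lceil\log^{C_0+1}N\rceil$. Then $n^{O(1)}=2^{o(N/\log^{C_0}N)}$ and $b=(\log\log n)^{O(1)}$. ∎

## C Proof of Theorem 3

Theorem 1(a) shows that 2 implies 3, and semidefinite programming shows that 3 implies 1. To prove that 1 implies 2 we use the following lemma, proved in Section C.1.

**Lemma 5.** *Assume ETH, and fix an even $Q\ge4$ and an integer $R\ge2$. Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Given an orthonormal basis of a space $V$ of polynomials in $g$ of degree at most $R$, no algorithm running in time $d^{O(1)}$ distinguishes these cases:*

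- *(Yes) For some unit $\phi$, the space $V$ contains $P(\langle g,\phi\rangle)$ for every polynomial $P$ of degree at most $R$.*
- *(No) Every $f\in V$ satisfies $\|f\|_{L_Q}\le3\gamma_Q\|f\|_{L_2}$.*

Suppose the norm is tractable within $\rho$. By transposition, it suffices to show that $E$ is stable.

On $\mathbb R^n$, put $\|y\|_{E'}=\|y\|_{E^*}/n$, and define $F'$ likewise. These norms are scale-free, because averaging within blocks does not increase a symmetric norm. By hypothesis and Hölder's inequality, there is an even $Q\ge4$ such that both lie between constant multiples of the $L_1$ and $L_Q$ norms.

For $y\in\mathbb R^h$, define
$$\|y\|_{[q]}=\sup\big\{\|(y_1\xi_1,\dots,y_h\xi_h)\|_{E'}:\ \|\xi_c\|_{L_q}\le1\text{ for all }c\big\},$$
where the $\xi_c$ are vectors of any common length. We first show that
$$\|y\|_{[2]}\le C_1\|y\|_{[Q]},\tag{5}$$
with $C_1$ independent of $h$ and $y$.

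**The reduction.** Fix $y$ and $f=(y_1\xi_1,\dots,y_h\xi_h)$. By monotonicity we may take $\|\xi_c\|_{L_2}=1$. We regard each $\xi_c$ as a random variable with its empirical distribution.

Let $Z,Z'$ be independent standard Gaussians. Some function of $Z$ is distributed as $\xi_c$, polynomials are dense in Gaussian $L_2$, and $\Pr(|Z'|>\frac12)>\frac12$. So there are polynomials $P_c$ with $\|P_c(Z)\|_{L_2}=1$ and
$$\Pr\big(2|P_c(Z)Z'|\ge\tau\big)>\tfrac12\Pr(|\xi_c|\ge\tau)\tag{6}$$
for every nonzero value $\tau$ of $|\xi_c|$. Let $R\ge2$ bound their degrees. All of these objects are constants of the reduction.

Given $V$ as in Lemma 5, let $a\in\mathbb R^m$ be the random vector formed by its basis polynomials. Define $a^{(c)}\in(\mathbb R^m)^{\otimes h}$ as the tensor product of $a$, in slot $c$, with an independent standard Gaussian tensor on the other slots. Let $A$ consist of $h$ blocks, where block $c$ has $M$ independent rows distributed as $y_ca^{(c)}$. By Gaussian hypercontractivity [24], Lemma 4 applies to each $a^{(c)}$ with $M=d^{O(1)}$. The following statements hold with probability at least $0.9$.

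In the No case, conditioning on the Gaussian tensor gives $\|\langle a^{(c)},x\rangle\|_{L_Q}\le3\gamma_Q^2$ for every unit $x$. By Lemma 4,
$$\|A\|_{2\to E'}\le4\gamma_Q^2\|y\|_{[Q]}.$$

In the Yes case, let $x_c$ be the coefficient vector of $P_c(\langle g,\phi\rangle)$, and let $x=\bigotimes_cx_c$. Then $\langle a^{(c)},x\rangle$ is distributed as $P_c(Z)Z'$. For large $M$, the sample frequencies also satisfy (6). So, at every positive threshold, the fraction of entries of $2|Ax|$ reaching it is at least half the corresponding fraction for $|f|$. After repeating both vectors to a common length, (3) gives
$$\|A\|_{2\to E'}\ge\|f\|_{E'}/4.$$

Let $B$ be a Gaussian matrix of the same shape as $A$, and put $n=hM$. Lemma 4, at $q=1$ and $q=Q$, gives $\|Bx\|_{F'}\asymp\|x\|_2$, with constants depending only on $F$ and $Q$. Hence
$$\|AB^\top\|^*_{E,F}=n\sup_{\|u\|_E\le1}\|BA^\top u\|_{F'}\asymp n^2\|A\|_{2\to E'}.$$
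If $\|f\|_{E'}/\|y\|_{[Q]}$ exceeded a constant $C_1=C_1(\rho,F,Q)$, the approximation algorithm would distinguish the cases of Lemma 5. This proves (5).

**From $L_Q$ to bounded blocks.** If $\|\xi\|_{L_Q}\le1$, then the part of $\xi$ exceeding $\tau$ in absolute value has $L_2$ norm at most $1/\tau$. Therefore
$$\|y\|_{[Q]}\le\tau\|y\|_{E'}+\|y\|_{[2]}/\tau.$$
Since $L_Q$ dominates $E'$, the quantity $\|y\|_{[Q]}$ is finite. By (5), so is $\|y\|_{[2]}$. Taking $\tau=2C_1$ and using (5) gives
$$\|y\|_{[2]}\le4C_1^2\|y\|_{E'}.\tag{7}$$

**Stability.** Let $u\in\mathbb R^n$, and let $\pi_1,\dots,\pi_r$ be permutations. Put $\tilde u_i=(u_{\pi_1(i)},\dots,u_{\pi_r(i)})$ and $w_i=\|\tilde u_i\|_{L_2}$. The concatenation $\tilde u$ is a rearrangement of $r$ copies of $u$, so $\|\tilde u\|_E=\|u\|_E$.

Choose $y$ with $\|y\|_{E'}=1$ and $\langle y,w\rangle/n=\|w\|_E$. Let $f$ have blocks $y_i\tilde u_i/w_i$, taken to be zero when $w_i=0$. By (7),
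$$\|w\|_E=\frac{\langle f,\tilde u\rangle}{nr}\le\|f\|_{E'}\|u\|_E\le4C_1^2\|u\|_E.$$

If $v\preceq u$, the Hardy–Littlewood–Pólya theorem bounds $(v_i^2)$ entrywise by a convex combination of permutations of $(u_i^2)$. Such a combination is a limit of vectors $(w_i^2)$ as above. Hence $E$ is $4C_1^2$-stable. ∎

### C.1 Proof of Lemma 5

Take the real space $W$ of Section B, with $b=\lceil\log^{C_0+1}N\rceil$, and put $d=D^t$. Under ETH, time $d^{O(1)}$ does not suffice to decide the gap formula.

Let $\Pi$ be the orthogonal projection on $\mathbb R^d\otimes\mathbb R^d$ that symmetrizes the two copies of every site. Define the space of matrices
$$S=\{X\in W\otimes W:\Pi X=X\}.$$
If the formula is satisfiable, then $W$ contains a unit product tensor $\phi$, and $\phi\otimes\phi\in S$.

Suppose the formula is far. For a complex Gaussian vector, $\mathbb E(g\otimes g)(g\otimes g)^*$ is twice the symmetrizing projection, and $\gamma_4^4=2$. For unit $x,y\in W$, Cauchy–Schwarz and the complex case of Lemma 3 give
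$$\|\Pi(x\otimes y)\|^2=2^{-t}\,\mathbb E|f_xf_y|^2\le e^{-4c_4t/b^4}=:\eta^2.$$
Hence $\|X\|_{\rm op}\le\eta\|X\|_{\rm F}$ for all $X\in S$. Note that $\eta\to0$ as $N\to\infty$.

From here on, all Gaussians are real. Let $S_1=\mathbb R^d$. For $r\ge2$, let $S_r$ be the space of symmetric tensors in $S\otimes(\mathbb R^d)^{\otimes(r-2)}$. Let $V$ be spanned by the constants and the Wick polynomials $I_r(x)=\langle x,\,:\!g^{\otimes r}\!:\rangle$, for $x\in S_r$ and $1\le r\le R$. An orthonormal basis can be found in time $d^{O(R)}$. Since $I_r(\phi^{\otimes r})$ is the $r$th Hermite polynomial of $\langle g,\phi\rangle$, a satisfiable formula gives the Yes case.

Return to the far case. Take $x\in S_r$ and split its indices into two nonempty sets. By symmetry, we may assume that indices 1 and 2 are on opposite sides. Fixing all other indices leaves slices $X_{\alpha\beta}\in S$. For tensors $y,z$ on the two sides,
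$$|\langle x,y\otimes z\rangle|=\Big|\sum_{\alpha,\beta}y_\alpha^\top X_{\alpha\beta}z_\beta\Big|\le\eta\|x\|\|y\|\|z\|.\tag{8}$$

Now let $f=\sum_{r\ge1}I_r(x_r)\in V$ have $L_2$ norm one, so that each $\|x_r\|\le1$. The diagram formula [24] writes $\mathbb Ef^Q$ as a sum of $O_{R,Q}(1)$ complete contractions of $Q$ of the tensors $x_r$, with no tensor contracted with itself. The diagrams whose connected components all have two tensors sum to $(Q-1)!!=\gamma_Q^Q$.

In any other diagram, some tensor has two distinct neighbors. Contract it with one of them along all their shared indices. By (8), the result has norm at most $\eta$. Repeated use of Cauchy–Schwarz then bounds the whole diagram by $\eta$.

Thus $\mathbb Ef^Q\le2\gamma_Q^Q$ for large $N$. Allowing a constant term gives the No case. ∎

## D Proof of Theorem 4

For a symmetric norm, $\psi(i)=i/E(i)=\|\mathbf 1_i\|_{E^*}$ is nondecreasing, and $\psi(i)/i$ is nonincreasing. Since $\kappa_n\le n$, we have $\epsilon\le1$. After exchanging $E$ and $F$ if necessary, the hypothesis gives $j\le k$ with
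$$\psi(j)\ge n^\epsilon\psi(1),\qquad\psi(k)\le n^{-\epsilon/2}\sqrt{k/j}\,\psi(j),\qquad\alpha_F(n)\ge n^\epsilon.\tag{9}$$
All indices chosen in this section can be found by evaluating the norms on the vectors $\mathbf 1_i$.

**A Euclidean subspace for $F^*$.** We use the Gaussian form of the Dvoretzky–Milman theorem [25, Chapter 4]. Suppose a norm on $\mathbb R^l$ satisfies $\|y\|\le\omega\|y\|_2$, and put $\mu=\mathbb E\|g\|$. If $m\le c(\mu/\omega)^2$, then a Gaussian $l\times m$ matrix $B$ satisfies $\mu/2\le\|Bx\|\le2\mu$ for all unit $x$, with probability at least $1-2e^{-c(\mu/\omega)^2}$.

Put $\psi_F(i)=i/F(i)$, and let $l$ maximize $\psi_F(l)l^{-\epsilon/2}$. By (9), $l\ge\psi_F(l)/\psi_F(1)\ge n^{\epsilon/2}$. Restrict $F^*$ to the first $l$ coordinates. By (2), we may take
$$\omega=\Lambda\max_i\frac{\psi_F(i)}{\sqrt i}\le\Lambda\psi_F(l)\,n^{-\epsilon^2/4}.$$
Jensen's inequality and monotonicity give $\sqrt{2/\pi}\le\mu/\psi_F(l)\le\sqrt{2\log2n}$. The theorem therefore applies whenever $m\le n^{\epsilon^2/3}$ and $n$ is large.

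Divide $B$ by $\psi_F(l)$ and pad it with zero rows. With probability $1-o(1)$, every $n\times m$ matrix $A'$ then satisfies
$$\|A'B^\top\|^*_{E,F}=n^{\pm o(1)}\|A'\|_{2\to E^*}.\tag{10}$$

**A support size for $E^*$.** Put $\sigma=\epsilon/8$. Let $\chi$ be a function whose derivative $\chi'(s)$ is $(s-\log j)/(\sigma\log n)$, clipped to the interval $[\sigma,\frac12-\sigma]$. Let $i_*$ maximize
$$h(i)=\log\psi(i)-\chi(\log i),\qquad1\le i\le k.$$

We have $\chi(\log j)-\chi(0)\le\sigma\log n$ and $\chi(\log k)-\chi(\log j)\ge\frac12\log(k/j)-2\sigma\log n$. So, by (9), $h(j)$ exceeds both $h(1)$ and $h(k)$ by at least $2\sigma\log n$. Since $h$ is 1-Lipschitz in $\log i$,
$$n^{2\sigma}\le i_*\le kn^{-2\sigma}.$$
Put $\theta=\chi'(\log i_*)$, and write $\xi=\log(i/i_*)$. Maximality of $i_*$ and Taylor's theorem give
$$\log\psi(i)\le\log\psi(i_*)+\theta\xi+\frac{\xi^2}{2\sigma\log n}\qquad(1\le i\le k).\tag{11}$$
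The quadratic term is the reason we need Proposition 1 for a range of exponents at once.

**Placing the instance.** Let $\Gamma(\vartheta)=\log\gamma_{1/\vartheta}$. This function is smooth and decreasing. Let $C_\sigma$ bound $|\Gamma'|$ and $|\Gamma''|$ on $[\sigma/2,(1-\sigma)/2]$.

Apply Proposition 1 with $Q=2/\sigma$ and a constant $b$. It then covers every $q=1/\vartheta$ with $\vartheta$ in this interval. Let $M$ be the number of rows of $A$. We work in dimension $n=\lceil b^{Ct/w}\rceil$, where $w\le\epsilon^2/3$ is a small constant depending only on $\epsilon$. Then $A$ has at most $n^w$ rows and columns, and $t\le w\log n$. We take $w$ small enough that, for large $n$,
$$C_\sigma t+\log(2M)\le\tfrac12\sigma^2\log n.\tag{12}$$

Repeat each row of $A$ exactly $r=\lceil i_*e^{-t\Gamma'(\theta)}/M\rceil$ times. By (12),
$$i_*e^{-t\Gamma'(\theta)}\le rM\le2i_*e^{-t\Gamma'(\theta)}\le k.$$
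Pad with zeros to obtain a matrix $A'$ with $n$ rows.

Let $y=A'x$ for a unit vector $x$. Markov's inequality gives $y_i^\downarrow\le(rM/i)^\vartheta\|Ax\|_{L_{1/\vartheta}}$. Take $\vartheta=\theta+\lambda$ with $|\lambda|\le\sigma/2$, and expand $\Gamma$ around $\theta$. With $H=t\Gamma(\theta)-t\theta\Gamma'(\theta)$, Proposition 1 yields
$$\log y_i^\downarrow\le H-\theta\xi-\lambda\xi+C_\sigma t\lambda^2-\Delta+\log4.\tag{13}$$

**Far formulas.** The maximum of $\psi(i)y_i^\downarrow$ is attained at some $i\in\{r,2r,\dots,Mr\}$. For such $i$, (12) gives $|\xi|\le\frac12\sigma^2\log n$, so we may choose $\lambda=\xi/(\sigma\log n)$. By (12) again,
$$-\lambda\xi+C_\sigma t\lambda^2\le-\frac{\xi^2}{2\sigma\log n}.$$
Adding (11) and (13), and applying (2) to $E^*$, we get
$$\|A'\|_{2\to E^*}\le4\Lambda\,\psi(i_*)\,e^{H-t/(Cb^4)}.$$

**Satisfiable formulas.** Let $x$ be the vector from Proposition 1 for $q=1/\theta$. Since $\sum_{i\le n}1/i\le\Lambda$, some $i\le rM$ satisfies $y_i^\downarrow\ge(rM/i)^\theta\|Ax\|_{L_q}/\Lambda$. For this $i$,
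$$\log y_i^\downarrow\ge H-\theta\xi-\log(2\Lambda).$$
Comparing with (13) at $\lambda=\pm t^{-1/2}$ gives $|\xi|\le\sqrt t\,(C_\sigma+\log8\Lambda)=o(\log n)$. Since $\psi(i)\ge\psi(i_*)e^{-|\xi|}$, we obtain
$$\|A'\|_{2\to E^*}\ge\psi(i)y_i^\downarrow\ge\psi(i_*)\,e^H\,n^{-o(1)}.$$

**Conclusion.** By (10), the values of $\|A'B^\top\|^*_{E,F}$ in the two cases differ by a factor $e^{t/(Cb^4)}n^{-o(1)}$, and the threshold between them is computable. For constant $b$, this factor is $n^{\Omega(1)}$. A polynomial-time $n^{o(1)}$-approximation would therefore decide gap formulas in time
$$n^{O(1)}=2^{O(N\log b/b)},$$
where the implied constant does not depend on $b$. Taking $b$ large contradicts Gap-ETH. ∎
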